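# Language Generation with Mistake Feedback: A Proof without Locking

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke, Karbasi, Mehrotra, and Velegkas (2026) proved that a collection of languages is generable in the limit with mistake feedback exactly when it has a countable inner-cover, whether the generator outputs single strings or infinite sets. Their proof obtains locking histories by diagonalization and then simulates the generator from those histories. We give a short proof of the full theorem that needs no locking histories and no lemmas. An adversary echoes each correct output as the next example and answers each mistake with the least unseen string of the target. A successful generator makes finitely many mistakes against this adversary, so only countably many example streams can occur. These streams form the inner-cover.

## 1. Introduction

What can a language generator achieve if it is told when it is wrong? In the model of Kleinberg & Mullainathan (2024), an adversary lists the strings of an unknown infinite language $K$ from a known collection $\mathcal L$. After each example the generator proposes a string, and all but finitely many proposals must be members of $K$ that have not yet been listed. Hanneke et al. (2026) add one bit per round, which reports whether the proposal was correct. Their main theorem determines which collections, countable or not, can then be generated.

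The harder direction of that theorem extracts a countable family of infinite sets from an arbitrary successful generator. We show that a single run of the generator on each language already supplies this family.

### 1.1. Our Results and Their Implications

An *inner-cover* of $\mathcal L$ is a family of infinite sets, at least one of which lies inside each language of $\mathcal L$. An *element-based* generator proposes one string per round. A *set-based* generator proposes an infinite set and receives feedback only on its first element.

**Informal Theorem 1.1** (Hanneke et al., 2026; see Theorem 3.1)**.** *With mistake feedback, element-based generability and set-based generability are both equivalent to having a countable inner-cover.*

Our contribution is the proof, which is given in full in Section A.1. It also shows that the characterization is unchanged if enumerations may not repeat strings, or if a teacher may send any finite message after each mistake (Corollary 3.2). For completeness, we recover the companion results on query feedback as well (Corollary 3.3).

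### 1.2. Technical Overview

**The original argument.** To construct the cover, Hanneke et al. (2026) take three steps.

1. They prove that each $K$ has a *locking history*, after which no continuation inside $K$ causes a mistake (their Lemma A.1). The proof is a diagonalization in stages.
2. From every finite history and every bit string, they simulate the generator on its own outputs with all further feedback set to $1$. They keep the simulations that produce infinite sets.
3. They show by induction that the simulation from a locking history for $K$ produces an infinite subset of $K$.

**The echo adversary.** We replace these steps with one rule for choosing examples:

> If the last output was correct, present it. Otherwise, present the least string of $K$ not yet presented.

Every example is new and lies in $K$, so the examples form an infinite subset of $K$ whatever the generator does. Infinitely many mistakes would turn the stream into an enumeration of $K$ on which the generator fails. Hence the mistakes stop. From then on the generator writes its own input, so a finite prefix of the run determines the whole stream, and there are only countably many finite prefixes.

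The saving comes from proving less along the way. Locking controls all continuations of a history, whereas we follow just one. Indeed, our run need not contain any locking history (Remark 3.4).

**From covers to generators.** We use the generator of Hanneke et al. (2026), which moves to the next cover set after each mistake. They show that each unsuitable set is eventually abandoned. We examine only the set at which the generator stops, which shortens the verification a little.

### 1.3. Related Work

**Sources of the argument.** The theorem, the notion of an inner-cover, and the idea of feeding a generator its own outputs to obtain a cover are due to Hanneke et al. (2026). So are the constructions in Parts 2 and 3 of our proof. Revealing one more string of the target after each failure is the classical device behind the locking sequences of Blum & Blum (1975), in the identification model of Gold (1967). What is new here is to interleave this device with echoing in a single run with truthful feedback, and then to count the runs.

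**Feedback in language generation.** Query feedback was introduced by Charikar & Pabbaraju (2025) and studied further by Bai et al. (2026). Later work considers its sample complexity (Butoi & Cotterell, 2026) and its use for stable and certifiable generation (Mansouri et al., 2026). The original proof of Theorem 3.1 is the only earlier one we know. S. Li & Zhang (2026) describe a Lean library for this area, whose code we have not examined.

**Generation without feedback.** X. Li et al. (2026) characterize generation without feedback by finite witnesses. Their result yields a countable inner-cover in that model, but it too passes through a locking property, obtained from a chain of erroneous histories.

**Other example streams.** Racca et al. (2026) let the adversary replay earlier outputs, including invalid ones. Our adversary replays only valid outputs, so its examples never leave $K$. Panigrahi et al. (2026) study generation from increasing enumerations. The proof of their Theorem 3.5 gives an uncountable collection that is generable from such enumerations and whose languages have pairwise finite intersections. Such a collection has no countable inner-cover, so the increasing enumeration cannot replace our adaptive one.

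## 2. Model and Preliminaries

We work in the model of Hanneke et al. (2026).

**Notation.** The universe of strings is countably infinite and has a fixed enumeration, through which we identify it with $\mathbb N=\{1,2,\dots\}$. The first element of a set is then its minimum. A *language* is an infinite subset of $\mathbb N$, and a *collection* is any set of languages. An *enumeration* of $K$ is a sequence $x_1,x_2,\dots$, with repeats allowed, whose set of terms is $K$. For any sequence of examples, put $x_{1:n}=(x_1,\dots,x_n)$ and $S_n=\{x_1,\dots,x_n\}$.

**Generators.** A generator is a sequence $\mathcal G=(\mathcal G_n)$ of deterministic functions, which need not be computable. In round $n$ it receives the examples $x_{1:n}$ and the earlier feedback bits $b_{1:n-1}$.

- An *element-based* generator outputs a string $z_n=\mathcal G_n(x_{1:n},b_{1:n-1})$.
- A *set-based* generator outputs an infinite set $Z_n=\mathcal G_n(x_{1:n},b_{1:n-1})$, and we put $z_n=\min Z_n$.

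Either kind then receives the bit
$$b_n=\mathbb 1\{z_n\in K\setminus S_n\},$$
where $K$ is the target. Round $n$ is a *mistake* if $b_n=0$.

**Definition 1** (Generation with mistake feedback)**.** *A generator generates $\mathcal L$ with mistake feedback if, for each $K\in\mathcal L$ and each enumeration of $K$, all sufficiently large $n$ satisfy $z_n\in K\setminus S_n$ in the element-based case, or $Z_n\subseteq K\setminus S_n$ in the set-based case.*

**Query feedback.** This variant appears only in Corollary 3.3. The bits $b_n$ are withheld. Instead, between seeing $x_n$ and producing its output, the generator chooses one string and learns whether it lies in $K$. The success conditions are the same.

## 3. Our Results

We state the characterization in Section 3.1, give its implications in Section 3.2, and compare the proof with locking in Section 3.3.

### 3.1. Characterization with Mistake Feedback

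**Definition 2** (Countable inner-cover; Hanneke et al., 2026)**.** *A countable inner-cover of $\mathcal L$ is a finite or countably infinite family $\mathcal C$ of infinite subsets of $\mathbb N$ such that each $K\in\mathcal L$ has a subset in $\mathcal C$.*

The following statement combines Theorems 3.1 and 3.2 of Hanneke et al. (2026). We prove it in Section A.1.

**Theorem 3.1** (Characterization with mistake feedback)**.** *For every collection $\mathcal L$, the following are equivalent.*

- *(a) Some element-based generator generates $\mathcal L$ with mistake feedback.*
- *(b) $\mathcal L$ has a countable inner-cover.*
- *(c) Some set-based generator generates $\mathcal L$ with mistake feedback.*

To illustrate the echo adversary, let $\mathcal L$ consist of the cofinite languages, which are generated by $z_n=2\max S_n$. Take $K=\mathbb N\setminus\{2,6\}$. The adversary presents $1$, and the output $2$ is a mistake. It presents $3$, and the output $6$ is a mistake. It presents $4$, and every output from then on is correct and is echoed. The resulting cover set is $\{1,3,4,8,16,\dots\}$. As this example shows, the stream need not enumerate $K$.

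### 3.2. Implications

The proof never repeats an example and does not depend on what the generator is told after a mistake. This gives a stronger form of (a) $\Rightarrow$ (b), proved in Section A.2.

**Corollary 3.2** (Corrections do not help)**.** *Let $M$ be a countable set of messages with $1\notin M$. Suppose that after each mistake a teacher replaces the feedback $0$ by a message in $M$, chosen as a function of $K$ and the run so far. If some teacher and element-based generator succeed on every repetition-free enumeration of every $K\in\mathcal L$, then $\mathcal L$ has a countable inner-cover.*

The next statement is Theorems 3.3 and 3.4 of Hanneke et al. (2026). Section A.3 proves it by small variations on their arguments.

**Corollary 3.3** (Query feedback)**.** *A collection has a set-based generator with query feedback exactly when it has a countable inner-cover. Some collection has an element-based generator with query feedback but no set-based one.*

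### 3.3. Comparison with Locking

**Remark 3.4** (The echo run need not lock)**.** Let $K$ be the even numbers. Let $\mathcal G$ output $\max S_n+2$, except that it outputs $1$ in the first round, if any, with $x_n\ne 2n$. It makes at most one mistake on any enumeration of $K$. The echo adversary presents $2,4,6,\dots$, and no mistake occurs. Yet no prefix $(2,\dots,2n)$ is locking, because appending $2n+4$ causes a mistake. Thus our proof does not construct a locking history implicitly.[^1]

[^1]: This example also contradicts Lemma A.8 of Hanneke et al. (2026) as stated, which asserts that every enumeration has a locking prefix. Their main theorem uses only Lemma A.1 and is unaffected.

## 4. Conclusion

Countable inner-covers are necessary because, against the echo adversary, the target influences the run only finitely many times. This observation replaces the locking lemma and the simulations built on it. The argument relies on a correct round always producing the same feedback. That fails for membership queries, whose answers can keep carrying information while the generator makes no mistakes. A characterization of element-based generation with queries therefore calls for a different argument.

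# A. Proofs

## A.1. Proof of Theorem 3.1 (Characterization with Mistake Feedback)

**Theorem 3.1** (restated)**.** *For every collection $\mathcal L$, the following are equivalent: (a) some element-based generator generates $\mathcal L$ with mistake feedback; (b) $\mathcal L$ has a countable inner-cover; (c) some set-based generator generates $\mathcal L$ with mistake feedback.*

*Proof.* **Part 1 ((a) implies (b)).** Fix a generator $\mathcal G$ as in (a). For each $K\in\mathcal L$, run $\mathcal G$ with target $K$ on the examples
$$
x_1=\min K,\qquad
x_{n+1}=\begin{cases} z_n & \text{if } b_n=1,\\ \min(K\setminus S_n) & \text{if } b_n=0.\end{cases}
$$
In both cases $x_{n+1}\in K\setminus S_n$, so $C_K=\{x_1,x_2,\dots\}$ is an infinite subset of $K$.

This run has finitely many mistakes. Otherwise the least missing element of $K$ would be presented infinitely often, so the examples would enumerate $K$, and $\mathcal G$ would fail on that enumeration.

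Choose $N$ such that $b_n=1$ for all $n\ge N$. Then
$$
x_{n+1}=\mathcal G_n(x_{1:n},b_{1:n-1})\quad\text{and}\quad b_n=1\qquad\text{for all } n\ge N.
$$
This recursion does not involve $K$, so the finite record $(x_{1:N},b_{1:N-1})$ determines $C_K$. There are countably many finite records. Hence $\{C_K:K\in\mathcal L\}$ is a countable inner-cover.

**Part 2 ((b) implies (c)).** List the cover as $C_1,C_2,\dots$, padding with copies of $\mathbb N$ if it is finite. In round $n$, output the infinite set
$$
Z_n=C_{i_n}\setminus S_n,\qquad\text{where } i_n=1+|\{t<n:b_t=0\}|.
$$
Fix $K\in\mathcal L$, an enumeration of $K$, and $j$ with $C_j\subseteq K$. No mistake occurs while $i_n=j$, so $i_n$ never exceeds $j$. Thus, in all late rounds, $i_n$ equals a fixed $i$ and $b_n=1$.

Let $u\in C_i$. Take such a round $n$, late enough that $S_n$ contains every element of $K$ that is at most $u$. Since $b_n=1$, the minimum of $C_i\setminus S_n$ lies in $K\setminus S_n$ and therefore exceeds $u$. This forces $u\in S_n\subseteq K$. Hence $C_i\subseteq K$, and $Z_n\subseteq K\setminus S_n$ in all late rounds.

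**Part 3 ((c) implies (a)).** Output $\min Z_n$ in place of $Z_n$. The feedback is unchanged, and this output is correct whenever $Z_n\subseteq K\setminus S_n$. $\square$

## A.2. Proof of Corollary 3.2 (Corrections Do Not Help)

*Proof.* Fix the teacher and the generator, and repeat Part 1 with "$b_n=0$" read as "$b_n\in M$". The examples are distinct, so infinitely many mistakes would give a repetition-free enumeration on which the generator fails. After the last mistake all feedback is $1$, so the same recursion holds. Since $M$ is countable, there are still only countably many finite records. $\square$

## A.3. Proof of Corollary 3.3 (Query Feedback)

*Proof.* **Part 1 (Characterization).** A set-based generator with query feedback has countably many possible inputs, and hence countably many possible outputs. If it succeeds on $\mathcal L$, these outputs form an inner-cover. Conversely, given a countable inner-cover, run the generator from Part 2 of Section A.1 and query $\min Z_n$ in round $n$. This string lies outside $S_n$, so the answer is exactly the bit $b_n$ that the generator needs.

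**Part 2 (Separation).** Let $\mathcal L$ consist of the languages containing exactly one element of each pair $\{2j-1,2j\}$. In round $n$, take $j=1+\max S_n$ and query $2j-1$. The answer identifies the member of that pair that lies in $K$, and outputting it is always correct.

Now choose a language in $\mathcal L$ by tossing an independent fair coin for each pair. A fixed infinite set meets infinitely many pairs, so it lies inside this language with probability $0$. Given countably many infinite sets, the language almost surely contains none of them. Thus $\mathcal L$ has no countable inner-cover, and so it has no set-based generator with query feedback. $\square$
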